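# The Number of Quantile Levels Needed in Composite Quantile Regression with Many Regressors and Symmetric Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines, up to logarithmic factors, how many equally spaced quantile levels composite quantile regression needs for its classical normal approximation to hold in every contrast and every design of given leverage. The errors are i.i.d., have a moment of some positive order, and have a symmetric density whose logarithm has a bounded second derivative. If the maximal leverage $h$ is at most $(\log n)^{-C}$, then $K\geqslant(1+h\sqrt n)(\log n)^C$ levels suffice. Conversely, for $p\leqslant n/(\log n)^{10}$ regressors and $K=o(p/\sqrt n)$, there are balanced designs on which a standardized contrast is unbounded in probability, whichever minimizer is used. As an application, we consider the functional partial linear model with a sub-Gaussian curve and an identifiability condition. A truncated composite quantile fit with enough levels estimates both components at their separate optimal rates.

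**Keywords:** composite quantile regression; increasing dimension; Bahadur representation; leverage; functional data analysis

**2020 Mathematics Subject Classification:** 62J05; 62G08; 62G35

## §1. Introduction

Regression models for functional data are usually fitted by expanding each unknown function in a basis [1, 2]. This produces a linear model whose dimension $p$ grows with the sample size $n$, although only one block of coefficients may be of interest. For least squares this causes little trouble, since every contrast of the estimator is an explicit weighted sum of the errors. Robust estimators have no such formula, and it is harder to tell whether the many nuisance coefficients spoil the few that matter.

Zou and Yuan [3] introduced composite quantile regression (CQR), which adds up the check losses of [4] at $K$ levels. In fixed dimension its efficiency tends, as $K\to\infty$, to that of Wilcoxon rank regression [5]. Yu, Zhang and Du [6] applied CQR to the functional partial linear model. They bounded the whole coefficient vector at once, so their rate for each component contains a term coming from the other. To separate the components one needs a theory of individual contrasts.

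For the check loss, Welsh [7] and He and Shao [8] proved normality of contrasts when $p^3/n\to0$, up to logarithms. Smoothing the loss relaxes this to $p^{8/3}/n\to0$ for sub-Gaussian random designs [9]. Smooth scores were studied by Huber [10], Portnoy [11] and Mammen [12]. Mammen's expansion holds when the maximal leverage satisfies $hn^{1/3}(\log n)^{2/3}\to0$, which allows $p$ up to about $n^{2/3}$. Lei et al. [13] treated single coordinates with $p$ proportional to $n$, under further conditions on the design. For CQR in sparse models, see [14]. None of these works relates the admissible dimension to the number of levels.

We show that, for smooth symmetric error densities, **CQR with $K$ levels supports about $K\sqrt n$ regressors in every balanced design, and no more.** This holds up to logarithmic factors, for dimensions as large as $n/(\log n)^C$. Thus adding levels does more than improve an efficiency constant: each doubling of $K$ doubles the admissible dimension. The result concerns the ordinary CQR estimator, with an unsmoothed loss and jointly fitted intercepts.

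The main tool is an exponential inequality for fitted residuals whose constants do not depend on the score function (Lemmas 6 and 7). It is related to change-of-variables formulas for monotone shifts [15] and to second-order Stein identities [16]. We also borrow a counting argument from the spectral theory of random graphs [17] and a continuation argument from random matrix theory [18]. The lower bound exploits the discreteness of the quantile score, which is known to produce a second-order bias in fixed dimension [19].

Section 2 describes the models and Section 3 the estimators. Section 4 states the results. Section 5 discusses the choice of $K$, and Section 6 explains the example behind the lower bound. The Appendix contains the proofs.

## §2. Regression Models

We consider the linear model

$$Y_i=\mu_0+x_i^{\mathsf T}\theta_0+\epsilon_i,\qquad i=1,\ldots,n,\tag{1}$$

where the $x_i\in\mathbb R^p$ are fixed and the $\epsilon_i$ are i.i.d. with distribution function $F$ and density $f$. Assume that $S=\sum_i(x_i-\bar x)(x_i-\bar x)^{\mathsf T}$ is invertible, and put

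$$h=\max_i\,(x_i-\bar x)^{\mathsf T}S^{-1}(x_i-\bar x),\qquad \sigma_c^2=c^{\mathsf T}S^{-1}c.$$

Always $h\geqslant p/n$. A sequence of designs is *balanced* if $h=O(p/n)$.

Our application concerns i.i.d. observations from the functional partial linear model

$$Y=\mu_0+\langle\beta_0,X\rangle+g_0(Z)+\epsilon,\qquad \int_0^1g_0=0.\tag{2}$$

Here $X$ is a centered random element of $L^2[0,1]$, $Z\in[0,1]$, and $\epsilon$ is independent of $(X,Z)$. The covariance operator $\Gamma$ of $X$ has eigenvalues $\lambda_1\geqslant\lambda_2\geqslant\cdots$ and an orthonormal eigenbasis $\{v_j\}$.

## §3. Estimation Method

Let $\tau_k=k/(K+1)$ and $\rho_\tau(u)=u\{\tau-I(u<0)\}$. A CQR estimator $\widehat\theta$ is the $\theta$-part of any solution of

$$\min_{\theta,b_1,\ldots,b_K}\ \sum_{k=1}^K\sum_{i=1}^n\rho_{\tau_k}(Y_i-b_k-x_i^{\mathsf T}\theta).\tag{3}$$

We compare it with

$$\theta^*=\theta_0+A^{-1}S^{-1}\sum_{i=1}^n(x_i-\bar x)\{F(\epsilon_i)-1/2\},\qquad A=\int f^2.$$

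This is what least squares would return if the errors were replaced by uniform variables with variance $1/(12A^2)$.

For model (2), let $(\widehat\lambda_j,\widehat v_j)$ be the eigenpairs of $\widehat\Gamma=n^{-1}\sum_iX_i\otimes X_i$. Following [6], we apply (3) to the first $m$ scores $\langle X_i,\widehat v_j\rangle$ and $N$ B-splines in $Z_i$ with equally spaced knots. The spline part is constrained to integrate to zero. This gives coefficients $\widehat\beta_j$ and a spline $\widehat g$. We take $m$ and $N$ large and smooth afterwards, as is done for additive models in [20, 21]:

$$\check\beta=\sum_{j\leqslant m_0}\widehat\beta_j\widehat v_j,\qquad \check g=\Pi_{N_0}\widehat g,$$

where $\Pi_{N_0}$ is the $L^2$ projection onto the spline space of dimension $N_0$.

## §4. Asymptotic Results

The letter $C$ denotes a positive constant that may change from line to line. The results for model (1) use only the first of the following conditions.

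**C1.** The density $f$ is positive, even and twice continuously differentiable, $(\log f)''$ is bounded, and $\mathsf E|\epsilon|^\nu<\infty$ for some $\nu>0$.

**C2.** $\mathsf E\exp\{\langle X,u\rangle^2/(C\langle\Gamma u,u\rangle)\}\leqslant2$ for all $u\neq0$. Moreover $\lambda_j\asymp j^{-a}$ and $|\langle\beta_0,v_j\rangle|\leqslant Cj^{-b}$, with $a>1$ and $b>a/2+1$.

**C3.** The function $g_0$ has Hölder smoothness $r>1/2$, and the splines have a fixed order at least $r$. The density of $Z$ is bounded away from zero and infinity.

**C4.** $\mathsf E\,\mathsf{Var}(\langle X,u\rangle\mid Z)\geqslant C^{-1}\langle\Gamma u,u\rangle$ for all $u$.

**Remark 1** C1 covers the normal, logistic and all Student laws, including the Cauchy law. C2 requires no spacing of the eigenvalues. C4 is an identifiability condition and imposes no smoothness on $\mathsf E(X\mid Z)$. It replaces C7 of [6], which as printed cannot hold when $\lambda_m\to0$.

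**Theorem 2** Suppose that C1 holds, and put

$$\delta_n=\frac{h\sqrt n}{K}+\frac1{\sqrt K}+h^{1/8}.$$

There are constants $C_0$ and $n_0$, depending only on $f$, with the following property. Let $n\geqslant n_0$, and take any design and any $K$ with $\delta_n(\log n)^{C_0}\leqslant1$. For each $c\in\mathbb R^p$, with probability at least $1-n^{-5}$, every CQR estimator satisfies

$$|c^{\mathsf T}(\widehat\theta-\theta^*)|\leqslant\sigma_c\,\delta_n(\log n)^{C_0}.$$

In particular, if $\delta_n(\log n)^{C_0}\to0$, then for every sequence of nonzero contrasts

$$\sigma_c^{-1}c^{\mathsf T}(\widehat\theta-\theta_0)\xrightarrow{d}N\Big(0,\frac1{12A^2}\Big).\tag{4}$$

The first term of $\delta_n$ cannot be improved.

**Theorem 3** Suppose that C1 holds, $n$ is large, $p\leqslant n/(\log n)^{10}$ and $1\leqslant K\leqslant p/\sqrt n$. There is a design with $h\leqslant50p/n$ and a contrast $c\ne0$ such that, with probability at least $1/5$, every CQR estimator satisfies

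$$|c^{\mathsf T}(\widehat\theta-\theta_0)|\geqslant C^{-1}\sigma_c\,\frac{p}{K\sqrt n}.$$

The constant depends only on $f$.

The two theorems immediately give the following phase transition.

**Corollary 4** Suppose that C1 holds, $p\asymp n^\alpha$ with $0<\alpha<1$, and $K\asymp n^\kappa$ with $\kappa>0$.

(i) If $\kappa>\alpha-1/2$, then (4) holds for all balanced designs, all contrasts and every choice of minimizer.

(ii) If $\kappa<\alpha-1/2$, there are balanced designs and contrasts for which the left side of (4) is unbounded in probability for every choice of minimizer.

**Theorem 5** Suppose that C1–C4 hold in model (2). Take $m\asymp n^{1/3}$, $N\asymp n^{1/(2r)}\log n$, $m_0\asymp n^{1/(a+2b)}$ and $N_0\asymp n^{1/(2r+1)}$. If $K\geqslant(1+N/\sqrt n)(\log n)^{C_1}$ for a sufficiently large constant $C_1$, then

$$\|\check\beta-\beta_0\|^2=O_p\big(n^{-(2b-1)/(a+2b)}\big),\qquad \|\check g-g_0\|^2=O_p\big(n^{-2r/(2r+1)}\big).$$

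These are the classical optimal rates for each component on its own [2, 22]. Corollary 5 of [6] states both rates, for fixed $K$, when $a+2b=2r+1$. Theorem 5 needs no relation between the smoothness indices and allows $1/2<r<1$. In return it uses a growing $K$ and stronger conditions on the error density and the tails of $X$.

## §5. Implementation

The leverage $h$ is computed from the covariates alone. Theorem 2 therefore suggests taking $K$ large compared with $1+h\sqrt n$, and it sets no upper limit on $K$. After the intercepts are minimized out, the objective is a weighted sum of ordered residuals; see (13). Once the weights are computed, evaluating it costs the same for every $K$.

We have not optimized the logarithmic factors or the last two terms of $\delta_n$. Theorem 2 does not cover bounded $K$ or asymmetric errors. Theorem 3 is a worst-case statement, and a particular design may need fewer levels.

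## §6. An Example

Consider $p$ treatments, each applied to an even number $M\asymp n/p$ of units, and a large control group. Given the intercepts, the fitted effect of a treatment is a median of the $MK$ numbers $Y_i-b_k$ in its group. It is therefore determined only up to an interval, whose length is typically of order $1/(MK)$.

This length is negligible beside the standard error $M^{-1/2}$ of one effect. However, an arbitrarily small change in the covariates of one control unit pushes all $p$ fitted effects to the same end of their intervals. The average effect has standard error of order $n^{-1/2}$, so it moves by about $\sqrt n/(MK)\asymp p/(K\sqrt n)$ standard errors. The proof of Theorem 3 makes this precise when the intercepts are estimated.

## Appendix: Proof of Theorems

### Notation and reductions

By equivariance, take $\mu_0=0$ and $\theta_0=0$. For Theorem 2, replace $x_i$ by $w_i=S^{-1/2}(x_i-\bar x)$ and normalize $\|c\|=1$. The matrix $W$ with rows $w_i^{\mathsf T}$ satisfies

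$$W^{\mathsf T}W=I,\qquad W^{\mathsf T}\mathbf 1=0,\qquad \|w_i\|^2\leqslant h,\qquad 1\leqslant p\leqslant nh.$$

Functions act on vectors coordinatewise. Put $\ell=\log n$, and write $x\lesssim y$ for $x\leqslant C\ell^Cy$. These constants never depend on $C_0$, which is chosen last. Hence any quantity that is $\lesssim\delta_n$ is $o(1)$. An event is *likely* if it has probability $1-O(n^{-10})$.

We may assume that

$$|f'|+|f''|\leqslant Lf,\qquad L=\ell^3.\tag{5}$$

Indeed, let $k$ be the Cauchy density and $d=(\log f)'$. Taylor's formula and C1 show that $f$ is bounded and that $f*k\geqslant C^{-1}fe^{|d|}$. Also $|f'|+|f''|\leqslant C(1+d^2)f$ and $|k'|+|k''|\leqslant Ck$. Treating $|d|\leqslant20\ell$ and $|d|>20\ell$ separately, we see that $(1-n^{-10})f+n^{-10}f*k$ satisfies (5). Using this density changes the law of the sample by at most $n^{-9}$ in total variation, and changes $F$ and $A$ by $O(n^{-10})$. It preserves symmetry and a moment of positive order.

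Define

$$J=\min\{K,\lfloor\sqrt n\,h^{1/4}\rfloor\},\quad \gamma=\frac1J,\quad \eta=\ell^2\sqrt h,\quad \zeta=\sqrt h+\frac J{\sqrt n},\quad B=\gamma\sqrt n\,\zeta=\gamma\sqrt{nh}+1.$$

Since $h\geqslant1/n$, we have

$$\gamma h\sqrt n+\sqrt\gamma+\zeta+\zeta B\leqslant C\delta_n,\qquad \ell^2\leqslant J,\qquad J^2\leqslant n\sqrt h.\tag{6}$$

If $K>J$, then also $\gamma\sqrt{nh}\leqslant C\delta_n$.

Let $\mathcal C$ consist of $c$ and the vectors $w_i/\|w_i\|$ with $w_i\ne0$. Put

$$\|\theta\|_*=\max_{c'\in\mathcal C}|c'^{\mathsf T}\theta|,\qquad \Omega=\{\theta:\|\theta\|_*\leqslant2\ell^2\}.$$

On $\Omega$ we have $\|W\theta\|_\infty\leqslant2\eta$. Write $e(\theta)=\epsilon-W\theta$, $U=F(\epsilon)$ and $V(\theta)=F(e(\theta))$. The empirical distribution function of a vector $V$ is denoted by $F_V$.

We use a ridge parameter $\lambda$, ranging over the multiples of $n^{-100}$ in $[n^{-20},n^2]$, and a tilt $v\in\{0\}\cup(\pm n^{-5}\mathcal C)$. For a bounded continuous nondecreasing score $\psi$, let $\theta_\psi$ be the unique solution of

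$$W^{\mathsf T}\psi(e(\theta))+v=\lambda\theta.\tag{7}$$

Consider the $C^1$ functions $G$ on $[0,1]$ with $G(0)=0$, $G(1)=1$ and $|G'-1|\leqslant\ell L\eta$. Let $\mathcal G$ be a $\gamma$-net of this class in the uniform norm. We take it to contain the identity and to satisfy $\log|\mathcal G|\leqslant CJ$. We abbreviate $\theta_{G\circ F}$ to $\theta_G$.

Let $\mathcal H$ be the event on which

$$\|W^{\mathsf T}\mathrm{diag}\{f(\epsilon)\}W-AI\|\leqslant\eta,\quad \|W^{\mathsf T}U\|_*\leqslant\ell,\quad \|F_U-\mathrm{id}\|_\infty\leqslant\gamma,\quad \|\epsilon\|_\infty\leqslant n^C.$$

It is likely, by the matrix Bernstein [23], Hoeffding, Dvoretzky–Kiefer–Wolfowitz and Markov inequalities respectively. On $\mathcal H$, (5) gives

$$\|\partial_\theta W^{\mathsf T}G(V(\theta))+AI\|\lesssim\sqrt h\qquad(\theta\in\Omega,\ G\in\mathcal G).\tag{8}$$

Finally, $T_y$ denotes truncation to $[-y,y]$. For a vector $z$ and a function $\phi$ on $[0,1]$, we measure the excess above $y$ by

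$$[z]_y=\|(|z|-y)_+\|,\qquad [\phi]_y=\sqrt n\,\|(|\phi|-y)_+\|_2.$$

These quantities are convex, and $[\phi_1+\phi_2]_{y_1+y_2}\leqslant[\phi_1]_{y_1}+[\phi_2]_{y_2}$. For $G\in\mathcal G$ and continuous $\Phi$,

$$\int_0^1\Phi\{t-G(F_V^{-1}(t))\}\,dt=\int_0^1\Phi(F_V-G)\,dG.\tag{9}$$

This holds because $\int\Phi(t-G(x))\,d(t-G(x))$ vanishes along the completed graph of $F_V$. Since $1/2\leqslant G'\leqslant2$ and sorting does not increase Euclidean distances, (9) implies

$$[F_V-G]_y\leqslant2[F_{V'}-G]_y+4\|V-V'\|.\tag{10}$$

### Inequalities for fitted residuals

**Lemma 6** Let $\psi$ be bounded, nondecreasing and $C^1$. Put $\Delta=W\theta_\psi$, $e=\epsilon-\Delta$ and $H_i=\partial\Delta_i/\partial\epsilon_i$. Take deterministic continuous functions $q_i$ with $|q_i|\leqslant1/2$ and numbers $\mu_i\in[0,1]$, and set

$$P_i=f(\epsilon_i+\mu_i\Delta_i)+q_i(e_i)f(e_i),\qquad Q_i=(1+\mu_i)f(\epsilon_i+\mu_i\Delta_i).$$

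Then $0\leqslant H_i\leqslant1$ and

$$\mathsf E\Big[I(\theta_\psi\in\Omega)\prod_i\frac{P_i^{1-H_i}Q_i^{H_i}}{f(\epsilon_i)}\Big]\leqslant\exp\Big\{\sum_i\mathsf Eq_i(\epsilon_i)\Big\}.$$

**Proof of Lemma 6** Let

$$\Xi_i(x,d)=F\{x+(1+\mu_i)d\}+\int_{-\infty}^xq_if.$$

By (5), on the strip $|d|<3\eta$ this function is strictly increasing in both arguments, with values in $(0,1+\mathsf Eq_i(\epsilon_i))$. Its partial derivatives at $(e_i,\Delta_i)$ are $P_i$ and $Q_i$.

The map $\epsilon\mapsto(\Xi_i(e_i,\Delta_i))_i$ is injective on $\{\|\Delta\|_\infty<3\eta\}$. Indeed, suppose that $\epsilon$ and $\epsilon'$ have the same image. Then $e_i-e_i'$ and $\Delta_i-\Delta_i'$ have opposite signs, so (7) gives

$$\lambda\|\theta_\psi-\theta_\psi'\|^2=\sum_i\{\psi(e_i)-\psi(e_i')\}(\Delta_i-\Delta_i')\leqslant0.$$

Thus $\Delta=\Delta'$, and then $e=e'$.

Put $\Lambda=\mathrm{diag}\,\psi'(e)$ and $R=W^{\mathsf T}\Lambda W+\lambda I$. Then $\partial\Delta/\partial\epsilon=WR^{-1}W^{\mathsf T}\Lambda$, and $H_i=\psi'(e_i)w_i^{\mathsf T}R^{-1}w_i\in[0,1]$. The Jacobian determinant of our map is

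$$\Big(\prod_iP_i\Big)\frac{\det\{W^{\mathsf T}\Lambda\,\mathrm{diag}(Q_i/P_i)W+\lambda I\}}{\det R}.$$

By the Cauchy–Binet formula, $z\mapsto\log\det\{W^{\mathsf T}\Lambda\,\mathrm{diag}(\exp z_i)W+\lambda I\}$ is convex. Its gradient at zero is $(H_i)$. The Jacobian is therefore at least $\prod_iP_i^{1-H_i}Q_i^{H_i}$. Its Lebesgue integral is the volume of the image, which is at most $\prod_i\{1+\mathsf Eq_i(\epsilon_i)\}$. □

**Lemma 7** Fix $\psi$ as in Lemma 6, $c'\in\mathcal C$, $x\geqslant1$, and an $n^{30}$-Lipschitz function $\chi$ with $|\chi|\leqslant1$. Outside an event of probability $Ce^{-x}$, $\theta_\psi\in\Omega$ implies

$$|c'^{\mathsf T}W^{\mathsf T}\chi(e(\theta_\psi))|\lesssim\sqrt x+h\sqrt n.$$

**Proof of Lemma 7** Put $\omega=Wc'$, $t=\sqrt x$ and $\bar\chi(d)=\mathsf E\chi(\epsilon_1-d)$. We first prove

$$\sum_i\omega_i\{\chi(e_i)-\bar\chi(\Delta_i)\}\lesssim\sqrt x+h\sqrt n.\tag{11}$$

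Indices with $t|\omega_i|>1/4$ contribute at most $8t$. For them take $q_i=\mu_i=0$, and omit them from the sums in the proof of (11). For the other indices take

$$q_i=t(\omega_i\chi+|\omega_i|),\qquad \mu_i=4t|\omega_i|.$$

Then $0\leqslant q_i\leqslant\mu_i/2$, so $Q_i\geqslant P_i$ by (5). Lemma 6 thus holds with numerator $P_i$.

Write $P_i/f(\epsilon_i)=1+q_i(e_i)+y_i(\Delta_i)$, where

$$y_i(d)=\frac{f(\epsilon_i+\mu_id)}{f(\epsilon_i)}-1+q_i(\epsilon_i-d)\Big\{\frac{f(\epsilon_i-d)}{f(\epsilon_i)}-1\Big\}.$$

For fixed $|d|\leqslant2\eta$,

$$|y_i(d)|\leqslant CL\eta t|\omega_i|,\qquad \mathsf Ey_i(d)=-t\omega_i\{\bar\chi(d)-\bar\chi(0)\}.$$

Use Markov's inequality and $\log(1+z)\geqslant z-z^2$ for $z\geqslant-1/2$. Outside probability $e^{-x}$, we get

$$t\sum_i\omega_i\{\chi(e_i)-\bar\chi(0)\}+\sum_iy_i(\Delta_i)\leqslant Cx.$$

Next apply Hoeffding's inequality on an $n^{-40}$-net of $\Omega$, which has at most $e^{Cp\ell}$ points. Outside probability $Ce^{-x}$,

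$$\sup_{\theta\in\Omega}\Big|\sum_i\{y_i(w_i^{\mathsf T}\theta)-\mathsf Ey_i(w_i^{\mathsf T}\theta)\}\Big|\lesssim t\sqrt{h(p+x)}.$$

These two bounds prove (11). The same argument applies to $-\chi$.

Finally, $|\bar\chi'|,|\bar\chi''|\leqslant L$, $\sum_i\omega_i=0$ and $|\sum_i\omega_i\Delta_i|=|c'^{\mathsf T}\theta_\psi|\leqslant2\ell^2$. Taylor's formula gives $|\sum_i\omega_i\bar\chi(\Delta_i)|\lesssim1+h\sqrt n$. □

**Lemma 8** The following event is likely. For all $\theta\in\Omega$, all $y\geqslant\gamma$, and all continuous $\chi$ with $|\chi|\leqslant y$ and total variation at most $2$,

$$\|W^{\mathsf T}\chi(e(\theta))\|\lesssim y\sqrt{nh}+\sqrt y\leqslant y\sqrt n\,\zeta.$$

**Proof of Lemma 8** Let $E$ range over unions of $j\leqslant n$ intervals. As $\theta$ varies, the residuals have at most $n^{Cp}$ weak orderings. Hence $I_E(e(\theta))$ takes at most $n^{C(p+j)}$ values. Symmetrization, Hoeffding's inequality and a $1/2$-net of the unit sphere then give a likely event on which, uniformly in $j,E,\theta$,

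$$\|W^{\mathsf T}\{I_E(e(\theta))-\mathsf EI_E(e(\theta))\}\|\leqslant C\sqrt{(p+j)\ell}.$$

By (5) and $W^{\mathsf T}\mathbf1=0$, the expectation contributes at most $L\|W\theta\|\lesssim\sqrt{nh}$ on $\Omega$. For $j>n$ the resulting bound is trivial.

Now write $\chi=-y+\int_{-y}^yI(\chi>t)\,dt$. If $\{\chi>t\}$ has $j_t$ components, the coarea formula gives $\int_{-y}^yj_t\,dt\leqslant2y+2$. The Cauchy–Schwarz inequality completes the proof. □

Divide $[0,1]$ into $J$ equal *cells*.

**Lemma 9** The following event is likely. For all $\lambda,v$ and all $G\in\mathcal G$ with $\theta_G\in\Omega$, the vector $\widetilde V=V(\theta_G)$ has these properties.

(i) Some $G^+\in\mathcal G$ satisfies $\|F_{\widetilde V}-G^+\|_\infty\leqslant10\gamma$.

(ii) For all $u$ in the column space of $W$ and all $\phi\geqslant0$ constant on cells,

$$\sum_i|u_i|\phi(\widetilde V_i)\lesssim\sqrt n\,\|u\|(\|\phi\|_1+\zeta\|\phi\|_2).$$

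(iii) There is a constant $C_2$ such that, for all $\theta$ and $y_0=\ell^{C_2}\|\theta-\theta_G\|/\sqrt n$,

$$[F_{V(\theta)}-F_{\widetilde V}]_{4\gamma+y_0}\lesssim\zeta\|\theta-\theta_G\|.$$

**Proof of Lemma 9** Work on $\mathcal H$, where (8) gives $H_i\leqslant Ch$. Fix an index set $I_0$ and a continuous $\phi:[0,1]\to[0,1]$. Put $Z_0=\sum_{i\in I_0}\phi(\widetilde V_i)$. Apply Lemma 6 with $\mu_i=0$ and $q_i=\pm tI(i\in I_0)\,\phi\circ F$, where $0<t\leqslant1/4$. Since $f(e_i)/f(\epsilon_i)=1+O(L\eta)$, outside probability $2e^{-x}$ we have

$$\Big|Z_0-|I_0|\int\phi\Big|\leqslant C(t+L\eta)Z_0+x/t.\tag{12}$$

We apply (12) to indicators of unions of cells by bracketing them with continuous functions whose integrals differ by at most $n^{-2}$.

(i) Take all indices, $t=L\eta$ and $x=CJ$. A union bound and (6) show that $\xi=F_{\widetilde V}-\mathrm{id}$ satisfies

$$|\xi(z)-\xi(z')|\leqslant\eta'|z-z'|+\gamma/2,\qquad \eta'=CL\eta,$$

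at all cell endpoints. In particular, each cell has empirical mass at most $2\gamma$.

The function $\min_{z'}\{\xi(z')+\eta'|z-z'|\}$, with the minimum over endpoints, is $\eta'$-Lipschitz and within $\gamma$ of $\xi$ at the endpoints. Truncate it to $\pm\eta'\min(z,1-z)$, add the identity, smooth slightly and take the nearest element of $\mathcal G$. This gives $G^+$.

(ii) Let $\|u\|=1$. The dual Sudakov inequality [24] covers the Euclidean unit ball by $\exp\{C(\mathsf E\|\mathsf g\|')^2/t^2\}$ balls of radius $t$ in any norm $\|\cdot\|'$, where $\mathsf g$ is standard Gaussian. Since $\mathsf E\|W\mathsf g\|_\infty\leqslant C\sqrt{h\ell}$, each set $\{i:|u_i|>t\}$ lies in one of $\exp(Ch\ell/t^2)$ deterministic sets of size at most $\min(n,4/t^2)$.

Apply (12), with its parameter $t$ set to a small constant, to these sets and to all unions $E$ of cells. Take a union bound over dyadic thresholds in $[1/n,1]$. For all $t>0$ we obtain

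$$\#\{i:|u_i|>t,\ \widetilde V_i\in E\}\leqslant C\{|E|\min(n,t^{-2})+J+h\ell t^{-2}\}.$$

The count is also at most $\min(t^{-2},2n|E|)$. Integrating over $t$ and using $|E|\geqslant1/J$ gives

$$\sum_{\widetilde V_i\in E}|u_i|\lesssim\sqrt n\,|E|+\sqrt J+\sqrt{nh|E|}\leqslant\sqrt n\,(|E|+\zeta\sqrt{|E|}).$$

Integrate this over the level sets $E_y=\{\phi>y\}$. Since $\sqrt{|E_y|}\leqslant\min(1,\|\phi\|_2/y)$ and $\|\phi\|_\infty\leqslant\sqrt J\|\phi\|_2$, (ii) follows.

(iii) Put $V=V(\theta)$ and $u=\|f\|_\infty W(\theta-\theta_G)$, so that $|V_i-\widetilde V_i|\leqslant|u_i|$. Let $d$ be the step function whose value $d_j$ on cell $j$ is the average of $|F_V-F_{\widetilde V}|$ there. Set $d_0=d_{J+1}=0$. Monotonicity and the bound on cell masses give

$$|F_V-F_{\widetilde V}|\leqslant4\gamma+\max(d_{j-1},d_{j+1})\quad\text{on cell }j.$$

Let $\phi=(d-y_0)_+$, and define its sum of local averages by

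$$\bar\phi_j=\sum_{l=0}^{\lceil\log_2J\rceil}2^{-l}\sum_{|k-j|\leqslant2^l}\phi_k.$$

Then $\|\bar\phi\|_q\leqslant C\ell\|\phi\|_q$ for $q=1,2$, and $\int_{z-t}^{z+t}\phi\leqslant2t\bar\phi(z)$. By (ii),

$$\|\phi\|_2^2+y_0\|\phi\|_1=\int\phi\,|F_V-F_{\widetilde V}|\leqslant\frac2n\sum_i|u_i|\bar\phi(\widetilde V_i)\lesssim\frac{\|u\|}{\sqrt n}(\|\phi\|_1+\zeta\|\phi\|_2).$$

For large $C_2$ this gives $\|\phi\|_2\leqslant\zeta y_0$, which proves (iii). □

### A regularized CQR fit

Put $\rho_b(x)=(K+1)^{-1}\sum_k\rho_{\tau_k}(x-b_k)$. Minimizing over the intercepts gives a dispersion of the type studied in [5]:

$$D(e)=\min_b\sum_i\rho_b(e_i)=\sum_{j=1}^n\alpha_je_{(j)},\qquad \alpha_j=n\int_{(j-1)/n}^{j/n}\frac{\lfloor(K+1)t\rfloor-K/2}{K+1}\,dt.\tag{13}$$

The function $D$ is convex and even. Its subgradients are the convex combinations of the vectors $(\alpha_{R_i})_i$, where $R$ is a ranking of $e$. Moreover,

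$$|\alpha_j+1/2-(j-1/2)/n|\leqslant1/\{2(K+1)\}.\tag{14}$$

Let $D^\circ(e)=\min_{e'}\{D(e')+n^{20}\|e-e'\|^2/2\}$ be the Moreau envelope of $D$. It satisfies $0\leqslant D-D^\circ\leqslant n^{-19}$. Define

$$\widehat\theta_{\lambda,v}=\arg\min_\theta\{D^\circ(e(\theta))+\lambda\|\theta\|^2/2-v^{\mathsf T}\theta\}.$$

At its residual vector $e$, the gradient $s=\nabla D^\circ(e)$ belongs to $\partial D(e-n^{-20}s)$. Let $b$ be optimal for $e-n^{-20}s$. Then $s+1/2=\psi_b(e)$, where $\psi_b-1/2$ is the derivative of the corresponding envelope of $\rho_b$. Hence $\widehat\theta_{\lambda,v}=\theta_{\psi_b}$. The score $\psi_b$ is nondecreasing, takes values in $[0,1]$, and is $n^{20}$-Lipschitz both in its argument and in $b$.

If $K=J$, choose a family $\mathcal F$ of nondecreasing, $n^{20}$-Lipschitz $C^1$ scores that approximates every $\psi_b$ with $\|b\|_\infty\leqslant n^C$ uniformly to within $n^{-50}$. We can take $\log|\mathcal F|\leqslant CJ\ell$. If $K>J$, let $\mathcal F$ be empty.

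Lemma 7 with $x=CJ\ell$, together with (6), shows that the following is likely:

$$\|W^{\mathsf T}\{T_{300\gamma}(\psi-G\circ F)\}(e(\theta_\psi))\|_*\lesssim\gamma(\sqrt J+h\sqrt n)\lesssim\delta_n.\tag{15}$$

This holds simultaneously for all $\lambda,v$, all $G\in\mathcal G$, and all $\psi\in\mathcal F\cup(\mathcal G\circ F)$ with $\theta_\psi\in\Omega$. Let $\mathcal E$ be the likely event on which $\mathcal H$, (15) and the conclusions of Lemmas 8 and 9 all hold.

Call $\theta=\widehat\theta_{\lambda,v}$ *admissible* if $\|\theta\|_*\leqslant\ell^2$ and $[F_{V(\theta)}-G]_{20\gamma}\leqslant1$ for some $G\in\mathcal G$. The next lemma replaces an admissible fit by a fit with a smooth score.

**Lemma 10** On $\mathcal E$, if $\theta=\widehat\theta_{\lambda,v}$ is admissible, there is $G\in\mathcal G$ with $\theta_G\in\Omega$ and

$$[F_{V(\theta)}-G]_{20\gamma}+\|\theta-\theta_G\|_*+[F_{V(\theta_G)}-G]_{30\gamma}\lesssim\delta_n.$$

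**Proof of Lemma 10** Start with any $G$ for which $d=[F_{V(\theta)}-G]_{20\gamma}\leqslant1$. Put $e=e(\theta)$ and $\chi=\psi_b-G\circ F$. The description of $\partial D$, (14), Jensen's inequality and (9) give

$$[\chi(e)]_{300\gamma}\leqslant2d.$$

Applying Lemma 8 to the truncated part yields $\|W^{\mathsf T}\chi(e)\|\lesssim B$.

The truncated part also satisfies $\|W^{\mathsf T}T_{300\gamma}\chi(e)\|_*\lesssim\delta_n$. If $K>J$, this follows from Lemma 8, since $\gamma\sqrt{nh}+\sqrt\gamma\leqslant C\delta_n$. If $K=J$, choose $\psi\in\mathcal F$ within $n^{-50}$ of $\psi_b$. Strong monotonicity in (7) gives $\|\theta_\psi-\theta\|\leqslant n^{-29}$. The two score vectors then differ by at most $2n^{-9}$ in each coordinate, and (15) applies.

Consider the map

$$\Phi(\vartheta)=\vartheta+(A+\lambda)^{-1}\{W^{\mathsf T}G(V(\vartheta))+v-\lambda\vartheta\}.$$

By (8), its Lipschitz constant on $\Omega$ is $\lesssim\sqrt h$. Its first step from $\theta$ is $-W^{\mathsf T}\chi(e)/(A+\lambda)$, which we have bounded in both norms. All later steps have total length $\lesssim\sqrt hB\lesssim\delta_n$. The iterates therefore stay in $\Omega$ and converge to $\theta_G$, with

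$$\|\theta-\theta_G\|\lesssim B,\qquad \|\theta-\theta_G\|_*\leqslant Cd+C\ell^C\delta_n.\tag{16}$$

In Lemma 9(iii) we now have $y_0\lesssim\gamma\zeta$, so $y_0\leqslant\gamma$. Together with Lemma 9(i), this gives

$$[F_{V(\theta)}-G^+]_{20\gamma}\lesssim\zeta B\lesssim\delta_n.$$

Repeat the argument with $G^+$ in place of $G$, so that $d\lesssim\delta_n$. Then (16) and Lemma 9(iii) bound the other two terms. □

The function $G$ depends on the sample. The next lemma shows that this dependence has little effect on the contrasts in $\mathcal C$.

**Lemma 11** Fix $\lambda$, and put $R_v(\epsilon)=\widehat\theta_{\lambda,v}-W^{\mathsf T}U/(A+\lambda)$. Let $\epsilon,\epsilon'\in\mathcal E$ satisfy $\|U-U'\|\leqslant\ell$. If $\widehat\theta_{\lambda,v}(\epsilon)$ and $\widehat\theta_{\lambda,v'}(\epsilon')$ are admissible, then

$$\|R_v(\epsilon)-R_{v'}(\epsilon')\|_*\lesssim\delta_n.$$

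**Proof of Lemma 11** Let $(G_1,\theta_1)$ and $(G_2,\theta_2)$ be the scores and fits given by Lemma 10 for the two samples. Put $z=\|\theta_1-\theta_2\|$, $\chi=G_1-G_2$, and

$$V_1=F(\epsilon-W\theta_1),\qquad V_{12}=F(\epsilon-W\theta_2),\qquad V_2=F(\epsilon'-W\theta_2).$$

For $|d|\leqslant2\eta$, the derivative of $t\mapsto F(F^{-1}(t)-d)$ is $1+O(L\eta)$. In particular $\|V_{12}-V_2\|\leqslant2\ell$. Subtract the two equations (7), inserting $G_2(V_1)$ and $G_2(V_{12})$. By (8),

$$\|(A+\lambda)(\theta_1-\theta_2)-W^{\mathsf T}(U-U')-W^{\mathsf T}\chi(V_1)\|\lesssim\sqrt h\,(1+z).\tag{17}$$

Now decompose

$$\chi=(G_1-F_{V_1})+(F_{V_1}-F_{V_{12}})+(F_{V_{12}}-G_2).$$

Bound the first term by Lemma 10, the second by Lemma 9(iii), and the third by (10) and Lemma 10. With $y=\max(100\gamma,3\ell^{C_2}z/\sqrt n)$, we obtain

$$[\chi]_y\lesssim1+\zeta z.$$

Let $\phi$ be the cellwise maximum of $(|\chi|-3y)_+$. As $\chi$ is $1$-Lipschitz, $\phi\leqslant(|\chi|-2y)_+$. Consequently

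$$\sqrt n\|\phi\|_2\leqslant[\chi]_y,\qquad \sqrt n\|\phi\|_1\leqslant\frac{[\chi]_y^2}{y\sqrt n}\lesssim\zeta(1+\zeta z),$$

where the last step uses $1/(\gamma\sqrt n)\leqslant\zeta$ and $y\sqrt n\geqslant z$. Lemma 9(ii) now gives

$$\|W^{\mathsf T}(\chi-T_{3y}\chi)(V_1)\|\lesssim\zeta(1+\zeta z).\tag{18}$$

By Lemma 8, $\|W^{\mathsf T}T_{3y}\chi(V_1)\|\lesssim B+\zeta z$. Thus (17) implies $z\lesssim B+\zeta z$, and hence $z\lesssim B$. Since $B/\sqrt n=\gamma\zeta$, it follows that $y=100\gamma$. We may therefore apply (15) with $\psi=G_1\circ F$ and $G=G_2$, which gives

$$\|W^{\mathsf T}T_{3y}\chi(V_1)\|_*\lesssim\delta_n.$$

Combining this with (17), (18), (6) and Lemma 10 proves the assertion. □

### Proofs of the main results

**Proof of Theorem 2** Let $\mathcal A_\lambda$ be the part of $\mathcal E$ on which $\widehat\theta_{\lambda,v}$ is admissible for every tilt $v$. We decrease $\lambda$ along its grid. Always $\|\widehat\theta_{\lambda,v}\|\leqslant\sqrt n/\lambda$. For $\lambda=n^2$, the definition of $\mathcal H$ and (10), with $G=\mathrm{id}$, show that $\mathcal A_\lambda=\mathcal E$.

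Suppose that $\mathsf P(\mathcal A_\lambda)\geqslant3/4$. Since $D^\circ$ and $f$ are even, $R_0(-\epsilon)=-R_0(\epsilon)$. For each $c'\in\pm\mathcal C$, the set

$$\{\epsilon'\in\mathcal A_\lambda:c'^{\mathsf T}R_0(\epsilon')\leqslant0\}$$

therefore has probability at least $1/4$. The uniform law on the cube is a $1$-Lipschitz image of the standard Gaussian law. Gaussian concentration [25] thus gives

$$\mathsf P\{\mathrm{dist}(U,E)>t\}\leqslant e^{-t^2/4}/\mathsf P(U\in E).$$

Outside probability $Cne^{-\ell^2/5}$, each of the sets above contains a sample with $\|U-U'\|\leqslant\ell$. On the remaining part of $\mathcal A_\lambda$, Lemma 11 gives

$$\|\widehat\theta_{\lambda,v}-W^{\mathsf T}U/(A+\lambda)\|_*\lesssim\delta_n\quad\text{for all }v.\tag{19}$$

In particular $\|\widehat\theta_{\lambda,v}\|_*\leqslant C\ell$. By Lemma 10, the second admissibility bound also improves from $1$ to $o(1)$.

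By strong convexity, passing to the next value of $\lambda$ moves the fit by at most $n^{-50}$. By (10), it remains admissible. There are at most $n^{102}$ steps, and their total failure probability is $O(n^{-10})$. Induction shows that (19) is likely at $\lambda=n^{-20}$.

It remains to remove the regularization. Let $\widehat\theta$ be any CQR estimator. On the segment from $\widehat\theta_{\lambda,0}$ to $\widehat\theta$, let $\vartheta$ be the last point with norm at most $n$. Convexity and the optimality of $\widehat\theta$ and $\widehat\theta_{\lambda,0}$ give

$$D^\circ(e(\vartheta))\leqslant D(e(\widehat\theta_{\lambda,0}))\leqslant D^\circ(e(\widehat\theta_{\lambda,v}))+\lambda\|\widehat\theta_{\lambda,v}\|^2/2+n^{-19}.$$

The optimality of $\widehat\theta_{\lambda,v}$ then yields $v^{\mathsf T}(\vartheta-\widehat\theta_{\lambda,v})\leqslant n^{-18}$. Using both signs of each tilt and (19), we get

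$$\|\vartheta-W^{\mathsf T}U/A\|_*\lesssim\delta_n.$$

Hence $\|\vartheta\|\leqslant\sqrt{nh}\,\|\vartheta\|_*<n$, so $\vartheta=\widehat\theta$. This proves the bound. The limit (4) follows from Lindeberg's theorem, because the squared weights $(w_i^{\mathsf T}c)^2$ sum to one and are at most $h\to0$. □

**Proof of Theorem 3** We again assume (5). Let $M=2\lfloor n/(40p)\rfloor$. Form $p$ groups of size $M$, and use their indicators as regressors. The remaining observations, at least $19n/20$ of them, are controls with $x_i=0$; observation $n$ is one of these. Then $h\leqslant1/M$. The contrast $\bar\theta=p^{-1}\sum_j\theta_j$ has $\sigma_c\asymp n^{-1/2}$.

*Step 1: the fitted intercepts.* With probability tending to one, a minimizer has intercepts $b_1\leqslant\cdots\leqslant b_K$ with the following properties.

(a) $\|b\|_\infty\leqslant n^C$, and some $b_k$ lies in $[-C,C]$.

(b) $|\sum_k\{F(b_k)-\tau_k\}|\leqslant K/\sqrt M$.

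(c) At most a fraction $1/8$ of the $K+1$ intervals cut out by $b$ have $F$-mass below $1/\{2(K+1)\}$.

For (a), the objective at a minimizer is at most its value at zero, which is at most $n^C$. Also, an intercept with level in $[1/3,2/3]$ lies between two fixed empirical quantiles of the controls.

For (b), the optimality conditions say that the scores sum to zero overall and within every group. They therefore sum to zero over the controls. The Dvoretzky–Kiefer–Wolfowitz inequality and $M\leqslant\sqrt n$ give (b).

For (c), let $t$ be the fraction in question and $E$ the union of the corresponding closed intervals. Each $b_k$ is a residual quantile, so $E$ contains at least $tn$ residuals, while its $F$-mass is at most $t/2$. Apply the uniform law of large numbers for unions of $K+1=o(n)$ intervals to the controls. It gives $t\leqslant1/20+t/2+o(1)$, which implies (c).

*Step 2: the width of the solution set.* Fix a deterministic $b$ satisfying (a)–(c). For group $j$, put

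$$Z_j(d)=\#\{(i,k):i\text{ in group }j,\ \epsilon_i-b_k<d\}.$$

Since $\sum_k\tau_k=K/2$, the loss of group $j$ is minimized wherever $Z_j(d)=MK/2$. We claim that

$$\mathsf P\{Z_j(d)=MK/2\}\geqslant\frac1{CK\sqrt M},\qquad0\leqslant d\leqslant M^{-1/2}.\tag{20}$$

The variable $Z_j(d)$ is a sum of $M$ i.i.d. variables in $\{0,\ldots,K\}$. By (b), its mean is within $CK\sqrt M$ of $MK/2$. By (c) and (5), at least $7/8$ of the possible values of a summand have probability at least $1/(CK)$.

Each integer in $[K,K+\lceil K/2\rceil]$ is the sum of at least $(K+1)/4$ ordered pairs of such values. The law of two summands is therefore a mixture that gives a fixed positive weight to the uniform law on this integer interval.

Pair up the summands. Condition on the mixture indicators and on the values of the nonuniform terms. With probability at least $1/2$, there are at least $M/C$ uniform terms and the conditional mean is within $CK\sqrt M$ of $MK/2$. The sum of the uniform terms is symmetric and unimodal on the integers, with standard deviation of order $K\sqrt M$. Unimodality and the Berry–Esseen theorem now give (20).

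Let $L_j(b)$ be the length of $\{d\in[0,M^{-1/2}]:Z_j(d)=MK/2\}$. By (20), $\mathsf EL_j(b)\geqslant1/(CKM)$. By (a), $L_j(b)$ is at most the largest gap between the group's errors in a fixed bounded interval. Truncating it at $\ell^2/M$ therefore changes its mean by $O(n^{-3})$. Chernoff's inequality gives

$$\frac1p\sum_jL_j(b)\geqslant\frac1{CKM}$$

outside probability $\exp\{-p/(CK\ell^2)\}$.

The endpoints of each median interval are $1$-Lipschitz in $b$ for the uniform norm. The vectors satisfying (a)–(c) have an $n^{-3}$-net of size $e^{CK\ell}$. Since $p/K^2\geqslant n/p\geqslant\ell^{10}$, the bound holds simultaneously for all such $b$ with probability tending to one. Thus the set $\Theta$ of CQR minimizers satisfies

$$\max_\Theta\bar\theta-\min_\Theta\bar\theta\geqslant1/(CKM).\tag{21}$$

*Step 3: forcing an endpoint.* Change $x_n$ to $\iota\mathbf1/p$, where $\iota\neq0$ is small. Let $\theta^\iota$ be any minimizer, and let $s$ be a subgradient of $D$ certifying its optimality. These minimizers stay bounded as $\iota\to0$.

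Let $\theta$ be any minimizer for the original design with $\epsilon_n$ replaced by $\epsilon_n-\iota\bar\theta^\iota$. The subgradient inequality gives

$$\iota s_n(\bar\theta^\iota-\bar\theta)\geqslant0.$$

Suppose that $F(\epsilon_n)>3/4$. Apart from an event of probability $o(1)$, the controls alone give observation $n$ a rank above $0.7n$ for small $\iota$. Then $s_n>0$ by (13). Similarly, $s_n<0$ if $F(\epsilon_n)<1/4$.

The solution set of a solvable linear program is Lipschitz in its right-hand side, in the Hausdorff metric [26]. Hence, on an event of probability $1/2-o(1)$, one sign of $\iota$ gives $\liminf\bar\theta^\iota\geqslant\max_\Theta\bar\theta$ as $\iota\to0$. The other sign gives $\limsup\bar\theta^\iota\leqslant\min_\Theta\bar\theta$.

By (21), there is a deterministic sign and a sufficiently small $|\iota|$ such that, with probability at least $1/5$, all minimizers satisfy $|\bar\theta^\iota|\geqslant1/(CKM)$. Since $h$ and $\sigma_c$ are continuous in $\iota$, the theorem follows. □

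**Proof of Theorem 5** Let $\widehat Q_k$ project onto the orthogonal complement of $\widehat v_1,\ldots,\widehat v_k$. We first show that

$$\|\widehat Q_k\beta_0\|^2=O_p(k^{1-2b}+k^{1-a}/n),\qquad k\in\{m_0,m\}.\tag{22}$$

Put $E=\widehat\Gamma-\Gamma$ and $B_k=(\Gamma+\lambda_kI)^{-1/2}$. By C2,

$$\mathsf E\|B_kEB_k\|_{\rm HS}^2\leqslant Ck^2/n\to0,\qquad \mathsf E\|B_kEv_j\|^2\leqslant Ck\lambda_j/n.$$

So, with probability tending to one, $\widehat\lambda_j\asymp\lambda_j$ for $j\leqslant k$ and $\widehat\lambda_{k+1}\leqslant2\lambda_k$. On the same event, $\|\widehat Q_ku\|^2\leqslant6\lambda_k\|B_ku\|^2$ for all $u$.

If $\lambda_j\geqslant4\lambda_k$, the identity $\widehat Q_k(\widehat\Gamma-\lambda_jI)v_j=\widehat Q_kEv_j$ then gives

$$\|\widehat Q_kv_j\|\leqslant C\lambda_k^{1/2}\lambda_j^{-1}\|B_kEv_j\|.$$

Since $\sum_jj^{a/2-b}<\infty$, these indices contribute $O_p(\sqrt{k\lambda_k/n})$ to $\|\widehat Q_k\beta_0\|$. The other indices exceed $k/C$ and contribute $O(k^{1/2-b})$. This proves (22).

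Next let $\pi$ be the B-spline vector and $\Phi_i=(B_mX_i,\sqrt N\pi(Z_i))$. Its second moment operator has bounded norm, and $\mathsf E\max_i\|\Phi_i\|^2\leqslant C(m\ell+N)$. By Rudelson's inequality [27], the empirical second moment operator differs from it by $O_p\{\sqrt{\ell(m\ell+N)/n}\}=o_p(1)$ in norm.

On the span of $\widehat v_1,\ldots,\widehat v_m$, the quadratic forms of $\Gamma$, $\widehat\Gamma$ and $\Gamma+\lambda_mI$ are comparable. By C3 and C4, with probability tending to one,

$$\frac1n\sum_i\{\langle X_i,u\rangle+\phi(Z_i)\}^2\geqslant C^{-1}(\|B_m^{-1}u\|^2+\|\phi\|^2)$$

for all $u$ in this span and all splines $\phi$. It follows that $h=O_p\{(m\ell+N)/n\}$, and so $\delta_n\ell^{C_0}=o_p(1)$ for large $C_1$. It also follows that $\sigma_c^2\leqslant C/(n\lambda_j)$ for the contrast $\widehat\beta_j$, and $\sigma_c^2\leqslant C\|\phi\|^2/n$ for the contrast $\langle\widehat g,\phi\rangle$.

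Choose a spline $g^*$ with zero integral and $\|g^*-g_0\|_\infty\leqslant CN^{-r}$ [28]. The approximation errors $d_i=\langle X_i,\widehat Q_m\beta_0\rangle+(g_0-g^*)(Z_i)$ satisfy

$$\|d\|^2\leqslant2n\widehat\lambda_{m+1}\|\widehat Q_m\beta_0\|^2+CnN^{-2r}=o_p(1),$$

by (22) and $a+2b-1>3$. The density $f$ has finite Fisher information, by the inequality $fe^{|(\log f)'|}\leqslant Cf*k$ used for (5). Given the covariates, deleting $d$ therefore changes the law of the responses by at most $C\|d\|=o_p(1)$ in total variation.

We may thus apply Theorem 2 conditionally on the covariates. We do so simultaneously for the first $m_0$ slope coefficients and for the inner products of $\widehat g$ with an orthonormal basis of the smaller spline space. This gives

$$\sum_{j\leqslant m_0}(\widehat\beta_j-\langle\beta_0,\widehat v_j\rangle)^2=O_p(m_0^{a+1}/n),\qquad \|\Pi_{N_0}(\widehat g-g^*)\|^2=O_p(N_0/n).$$

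Adding (22) with $k=m_0$ and the squared spline bias $O(N_0^{-2r})$ proves the two rates. □
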